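# Removing the circuit at any depth: polynomial-size classical surrogates for small-bandwidth quantum kernels on independent features, after one quantum preprocessing stage

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bandwidth-tuned quantum kernels have repeatedly been found to behave like classical ones. For the one-layer ZZ feature map, the leading-order kernel is fixed by the metric $M=I+\pi^2Q$, with $Q$ the signless Laplacian of the entanglement graph. Such expansions do not give efficient surrogates for general circuits: with $k$ features and bandwidth of order $k^{-1/2}$, inverse-polynomial accuracy requires superpolynomially many Taylor coefficients. We construct a surrogate of polynomial size. Consider $L$ ZZ encoding layers on any graph, separated by arbitrary data-independent unitaries, with independent bounded features and a bandwidth $s$ satisfying $Ls\|M\|_F=O(\sqrt{\log k})$. One label-free quantum preprocessing stage then yields a classical feature map that reproduces the fidelity kernel to root-mean-square error $\varepsilon$. The number of circuit runs, the size of the surrogate and its evaluation time are polynomial in $k$, $L$ and $1/\varepsilon$. The theorem holds for all Pauli encodings under an analogous bound on the angles. For ZZ layers it extends, at somewhat smaller bandwidth, to centred correlated data satisfying a Poincaré inequality. The threshold is sharp when the interleaved unitaries are unrestricted: for two layers on a path and uniform data, polynomial-size descriptions cannot always reach error $1/k$ once $\sqrt{(\log k)/k}\ll s\le1$.

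## I. INTRODUCTION

A quantum kernel method uses a quantum device only to evaluate overlaps of encoded data points (Havlíček et al., 2019). Liu, Arunachalam, and Temme (2021) showed that this suffices to learn a rule that is classically intractable if discrete logarithms are hard. Generic encodings, by contrast, give exponentially concentrated kernels (Thanasilp et al., 2024). The standard remedy multiplies the data by a small bandwidth $s$ (Shaydulin & Wild, 2022; Canatar et al., 2023). For the separable encoding of $k$ uniform features, the mean kernel value is $e^{-\Theta(ks^2)}$, which is inverse-polynomial exactly when $s=O(\sqrt{(\log k)/k})$.

Numerical studies suggest that this remedy makes the kernel classical (Slattery et al., 2023; Flórez-Ablan, Roth, & Schnabel, 2025), and a recent review asks whether the effect is general (Tanner, Kam, & Wang, 2026). Tekeli (2026) identified the leading-order kernel of the one-layer ZZ map as a Gaussian with metric $M=I+\pi^2Q$. He also showed that a surrogate with $k(k+1)/2$ parameters exists to leading order at every depth, and found that the circuit could be removed from a six-qubit regression pipeline. The question we take from that work is whether a small surrogate, measured once from the circuit, still exists when $k$ grows and the error must be as small as the learner requires.

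Existing answers are of two kinds. The first exploits special structure and needs no quantum computer. It covers one-layer maps (Havlíček et al., 2019), shallow circuits (Coudron et al., 2026) and the all-to-all two-layer map (Egginger et al., 2026). It does not cover arbitrary graphs or deep circuits.

The second allows a quantum preprocessing stage (Schreiber, Eisert, & Meyer, 2023; Jerbi et al., 2024). The closest result is that of Lerch et al. (2024), who build Taylor surrogates of general circuits on patches of width $O(k^{-1/2})$. These are efficient at constant error, but their order grows as the error decreases, so they have superpolynomial size at inverse-polynomial error. Nair and Ferrie (2026) compress Taylor surrogates into tensor trains and leave the compression error as a problem-dependent term. The dependence on the error matters, because regression on polynomially many samples can amplify kernel errors by a polynomial factor.

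We obtain polynomial dependence on the dimension and the accuracy together, with no structural assumption on the data-independent gates. There are three results.

1. **A surrogate for independent features.** Every Pauli feature map has an angle budget $\tau$. On independent bounded features, quantum preprocessing converts its kernel into a classical one at a cost polynomial in the number of encoding gates, $1/\varepsilon$ and $e^{\tau}$. For ZZ layers, $\tau\le(Ls\|M\|_F)^2$ at every depth and on every graph.

2. **Correlated features.** For ZZ layers and centred data with Poincaré constant at most $\kappa\ge1$, the cost is polynomial when $\kappa(Ls\|M\|_F)^2\le1/4$. For $\sqrt\kappa$-Lipschitz images of Gaussian vectors, $1/4$ can be raised to $(\log k)^{1-\delta}$ for any fixed $\delta\in(0,1)$.

3. **A matching lower bound.** For two ZZ layers on a path, with unrestricted interleaved unitaries and uniform data, polynomial-size surrogates cease to exist in general when $ks^2/\log k\to\infty$.

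Section II sets out the model and the construction, and Section III states the theorems. Sections IV–VI give the discussion, limitations and conclusions. The two longer proofs are in the appendices.

## II. METHODS

### A. The feature map and its angle budget

#### *1. Setup and notation*

Inputs $\mathbf x\in[-1,1]^k$ are drawn from a distribution $\mu$. A *Pauli feature map* is $|\phi(\mathbf x)\rangle=U(\mathbf x)|0\rangle$, where

$$U(\mathbf x)=V_N\,g_N(\mathbf x)\cdots V_1\,g_1(\mathbf x)\,V_0,\qquad g_t(\mathbf x)=e^{-i\theta_th_t(\mathbf x)P_t}.\tag{1}$$

Here $\theta_t>0$, $P_t$ is a Pauli string with a sign $\pm$, and $h_t$ is efficiently computable with values in $[-1,1]$. The $V_t$ are arbitrary data-independent unitaries and may act on ancillas. We assume $N\ge k$. The kernel is $K(\mathbf x,\mathbf x')=|\langle\phi(\mathbf x)|\phi(\mathbf x')\rangle|^2$, and an *amplitude* is a function $F(\mathbf x)=\langle0|U(\mathbf x)|0\rangle$.

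A gate is *simple* if $h_t(\mathbf x)=x_i$ for some $i$, and *joint* otherwise. Let $T_i$ index the simple gates that read $x_i$. The *budget* is

$$\tau=\sum_{i=1}^kc_i^2+\sum_{t\ \mathrm{joint}}\theta_t,\qquad c_i=\sum_{t\in T_i}\theta_t.\tag{2}$$

The ZZ layer on a graph $G$ with edge set $E$ is

$$D(\mathbf y)=\exp\Big(-i\sum_iy_iZ_i-i\sum_{(i,j)\in E}(\pi-y_i)(\pi-y_j)Z_iZ_j\Big).$$

At bandwidth $s$ it factorises exactly:

$$D(s\mathbf x)=D(\mathbf 0)\,e^{-is\sum_ix_i\Gamma_i}\prod_{(i,j)\in E}e^{-is^2x_ix_jZ_iZ_j},\qquad\Gamma_i=Z_i-\pi\sum_{j\sim i}Z_iZ_j.\tag{3}$$

A map is of *ZZ type* if $U(\mathbf x)=V_LD(s\mathbf x)\cdots V_1D(s\mathbf x)V_0$. The standard ZZ map has $V_0=\dots=V_{L-1}=H^{\otimes k}$ and $V_L=I$.

By (3), a ZZ-type map has $N=L(k+3|E|)$, $c_i=Ls(1+\pi\deg i)$, and total joint angle $Ls^2|E|$. The matrix $M=I+\pi^2Q$ has diagonal entries $1+\pi^2\deg i$ and entries $\pi^2$ on the edges. Hence

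$$\tau\le\lambda^2,\qquad\lambda:=Ls\|M\|_F,\tag{4}$$

where $\|\cdot\|_F$ is the Frobenius norm. Matrix norms without a subscript are operator norms.

#### *2. Compiling a circuit*

We say that $F$ is *compiled to accuracy $\varepsilon$ at cost $T$* if a randomised procedure does the following.

- It uses at most $T$ unlabelled samples from $\mu$, $T$ classical operations and $T$ Hadamard tests. Each test acts on a circuit made of $O(1)$ copies of each $V_t^{\pm1}$ and at most $T$ Pauli rotations.
- It outputs at most $T$ numbers describing a function $\tilde F$ that can be evaluated in $T$ classical operations.
- The error satisfies $\|F-\tilde F\|_{\rm rms}:=(\mathbb E|F-\tilde F|^2)^{1/2}\le\varepsilon$.

The expectation covers the preprocessing and a fresh input, or two independent inputs in the case of a kernel. By Markov's inequality, the $L^2$ error of the output is at most $10\varepsilon$ with probability at least $0.99$. We count arithmetic operations and elementary functions at unit cost.

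Recall that $O(\eta^{-2})$ Hadamard tests estimate $\langle0|U|0\rangle$ with root-mean-square error $\eta$. If $T$ and the circuits for the $V_t$ are polynomial in size, preprocessing takes quantum polynomial time. The size of the output never depends on the complexity of the $V_t$.

### B. Removing repeated uploads

An amplitude is *read-once* if it has no joint gates and each feature enters at most one gate. The first step replaces all uploads of a feature by one upload at a random position, and corrects the difference exactly. The idea is related to randomised product formulas (Campbell, 2019; Wan, Berta, & Campbell, 2022) and to probabilistic decoupling (de la Peña & Giné, 1999).

**Proposition 1 (Decoupling).** *Every amplitude with budget $\tau$ satisfies, for all $\mathbf x\in[-1,1]^k$,*

$$F(\mathbf x)=\Omega\;\mathbb E_\omega[a_\omega(\mathbf x)F_\omega(\mathbf x)],\qquad1\le\Omega\le e^{2\tau}.\tag{5}$$

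*The label $\omega$ has an explicit distribution independent of $\mathbf x$, the scalar $a_\omega$ is explicit with $|a_\omega|\le1$, and $F_\omega$ is a read-once amplitude built from the same $V_t$.*

*Proof.* The amplitude is linear in each encoding gate. It is therefore a linear function of the formal tensor product $\bigotimes_tg_t(\mathbf x)$, which has one slot per gate. Let $P^{(t)}$ denote $P_t$ in slot $t$ and the identity in the other slots. These operators commute.

Fix a feature $i$, and draw $t_1,t_2,\dots$ independently from $T_i$ with probabilities $\theta_t/c_i$. Then

$$\bigotimes_{t\in T_i}g_t(\mathbf x)=\exp\Big(-ix_i\sum_{t\in T_i}\theta_tP^{(t)}\Big)=\sum_{n\ge0}\frac{(-ic_ix_i)^n}{n!}\,\mathbb E\big[P^{(t_1)}\cdots P^{(t_n)}\big].$$

The terms $n=0,1$ agree with those of $\mathbb E\,e^{-ic_ix_iP^{(t_1)}}$. Consequently

$$\bigotimes_{t\in T_i}g_t(\mathbf x)=\mathbb E\,e^{-ic_ix_iP^{(t_1)}}+\sum_{n\ge2}\frac{c_i^n}{n!}(-ix_i)^n\,\mathbb E\big[P^{(t_1)}\cdots P^{(t_n)}-(P^{(t_1)})^n\big].\tag{6}$$

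The first term reads $x_i$ in a single gate. Every other term places data-independent unitaries in the slots and multiplies them by a scalar $\pm(-ix_i)^n$. The total weight is $1+2(e^{c_i}-1-c_i)$. This is at most $1+2c_i^2$ for $c_i\le1$ and at most $2e^{c_i}$ for $c_i\ge1$, so it never exceeds $e^{2c_i^2}$.

For a joint gate, write

$$g_t=\cos(\theta_th_t)\,I+\theta_t\,\frac{-i\sin(\theta_th_t)}{\theta_t}\,P_t.\tag{7}$$

This combines two fixed unitaries, with scalars of modulus at most one and total weight $1+\theta_t\le e^{\theta_t}$.

Let $\Omega$ be the product of all these total weights. Let $\omega$ choose one term independently from each expansion, with probability proportional to its weight. Multiplying the expansions gives (5). ∎

### C. Compressing a read-once circuit

The second step uses a regularised form of Nyström sampling (Williams & Seeger, 2001).

**Proposition 2 (Landmarks).** *Let $\psi$ be a random unit vector and $\rho=\mathbb E\,\psi\psi^\dagger$. Let the columns of $W$ be $r$ independent copies of $\psi$. Put $J=W(I+W^\dagger W)^{-1/2}$ and $\Pi=JJ^\dagger$. Then $\|J\|\le1$ and*

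$$\mathbb E\,\|(I-\Pi)\rho(I-\Pi)\|\le2r^{-1/2}.\tag{8}$$

*Proof.* With $S=WW^\dagger$ we have $I-\Pi=(I+S)^{-1}$. Thus $0\preceq\Pi\preceq I$ and $\|(I-\Pi)S(I-\Pi)\|\le1/4$. Independence gives $\mathbb E\|\rho-S/r\|_F^2\le1/r$. The left side of (8) is therefore at most $1/(4r)+r^{-1/2}$. ∎

The landmarks need not capture most of the weight of $\rho$. It is enough that no single direction retains much weight, because the rest of a read-once circuit is independent of the state it receives.

**Proposition 3 (Compression).** *Let $\xi_1,\dots,\xi_m$ be independent variables that can be sampled, and let*

$$F=\langle0|A_m(\xi_m)\cdots A_1(\xi_1)|0\rangle.$$

*Suppose each $A_j(\xi)$ is a unitary circuit of the form $\sum_{\beta\le B}a_{j\beta}(\xi)U_{j\beta}$, with fixed circuits $U_{j\beta}$ and explicit coefficients $|a_{j\beta}|\le1$. At cost $\operatorname{poly}(m,B,1/\varepsilon)$, $F$ can be compiled to accuracy $\varepsilon$ as a product $C_m(\xi_m)\cdots C_1(\xi_1)$ of matrices of norm at most one.*

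*Proof.* For $0<j<m$, apply Proposition 2 to $\psi_j=A_j\cdots A_1|0\rangle$, obtaining $W_j$, $J_j$ and $\Pi_j$. Set $J_0=J_m=|0\rangle$ and $C_j(\xi)=J_j^\dagger A_j(\xi)J_{j-1}$. Telescoping gives

$$F-C_m\cdots C_1=\sum_{j=1}^{m-1}\langle w_j|(I-\Pi_j)|\psi_j\rangle,\qquad\langle w_j|=\langle0|A_m\Pi_{m-1}\cdots\Pi_{j+1}A_{j+1}.$$

Given the landmarks, $w_j$ depends only on $\xi_{j+1},\dots,\xi_m$. It is therefore independent of $\psi_j$, and it has norm at most one. By (8), each summand has mean square at most $2r^{-1/2}$. The total error is at most $\sqrt2\,mr^{-1/4}$, which is at most $\varepsilon/2$ for $r=O(m^4/\varepsilon^4)$.

It remains to measure the matrices. Each entry of $W_j^\dagger W_j$ or $W_j^\dagger U_{j\beta}W_{j-1}$ is an amplitude of a known circuit. Estimate it with root-mean-square error $\eta$, keeping the Gram matrices Hermitian.

The function $f(t)=(1+\max(t,0))^{-1/2}$ is bounded by one and is 1-Lipschitz. Hence $\|f(A)-f(A')\|_F\le\|A-A'\|_F$ for Hermitian $A,A'$. The estimate of $C_j(\xi)$ therefore has root-mean-square Frobenius error $O(Br^2\eta)$, uniformly in $\xi$.

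At evaluation time, clip its singular values at one. This is the Frobenius projection onto a convex set containing $C_j(\xi)$, so it cannot increase the error. Errors add in a product of contractions, and $\eta$ of order $\varepsilon/(mBr^2)$ suffices. ∎

The output is a tensor train, and the telescoping is familiar from truncation bounds for that format (Verstraete & Cirac, 2006; Oseledets, 2011). Here no assumption on entanglement is needed.

### D. From amplitudes to a classical feature map

**Proposition 4 (Feature map).** *Let $\mu$ be arbitrary and $r=\lceil1024\,\varepsilon^{-4}\rceil$. Suppose every amplitude $\mathbf x\mapsto\langle\phi(\mathbf y)|\phi(\mathbf x)\rangle$ can be compiled to accuracy $\eta=\varepsilon/(16r^{3/2})$ at cost $T$. Then at cost $\operatorname{poly}(T,N,1/\varepsilon)$ one obtains a classical map $\tilde v$ into the unit ball of $\mathbb C^r$ such that*

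$$\tilde K(\mathbf x,\mathbf x')=|\langle\tilde v(\mathbf x),\tilde v(\mathbf x')\rangle|^2\quad\text{satisfies}\quad\|K-\tilde K\|_{\rm rms}\le\varepsilon.\tag{9}$$

*Proof.* Apply Proposition 2 to $\phi(\mathbf x)$ and put $v(\mathbf x)=J^\dagger\phi(\mathbf x)$. Then

$$\langle\phi(\mathbf x)|\phi(\mathbf x')\rangle-\langle v(\mathbf x),v(\mathbf x')\rangle=\langle\phi(\mathbf x)|(I-\Pi)|\phi(\mathbf x')\rangle,$$

which has mean square at most $2r^{-1/2}$. Squaring the modulus is 2-Lipschitz on the unit disc, so $v$ reproduces $K$ within $\varepsilon/2$.

Now $v(\mathbf x)=f(W^\dagger W)W^\dagger\phi(\mathbf x)$. Compile the $r$ entries of $W^\dagger\phi(\mathbf x)$ and estimate those of $W^\dagger W$, each to accuracy $\eta$. Project the resulting vector onto the unit ball. Its error is at most $2r^{3/2}\eta$, which changes the kernel by at most $8r^{3/2}\eta=\varepsilon/2$. ∎

These amplitudes have the same encoding gates as $\phi$, since $U(\mathbf y)^\dagger$ can be absorbed into the last unitary.

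## III. RESULTS

### A. A polynomial-size surrogate for independent features

**Theorem 1 (Compilation).** *Let $\mu$ be a product distribution on $[-1,1]^k$, and let $\phi$ be a Pauli feature map with $N$ encoding gates and budget $\tau$. For every $\varepsilon\in(0,1)$, a classical feature map satisfying (9) can be compiled at cost*

$$\operatorname{poly}(N,1/\varepsilon,e^\tau).$$

*The same cost suffices to compile $\langle\phi(\mathbf x)|P|\phi(\mathbf x)\rangle$ to accuracy $\varepsilon$ for any given Pauli string $P$.*

*Proof.* We first compile an arbitrary amplitude $F$ with budget $\tau$.

In (5), replace by zero the terms in which some order $n$ exceeds $n_0$. Their total weight is at most $\Omega k\,2^{1-n_0}e^{2\sqrt\tau}$. This is at most $\varepsilon/3$ for $n_0=O(1+\tau+\log(k/\varepsilon))$.

Next, replace the expectation by an average over $\lceil9\Omega^2/\varepsilon^2\rceil$ independent labels. Each term $\Omega a_\omega F_\omega$ has modulus at most $\Omega$, so the root-mean-square error is at most $\varepsilon/3$.

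Each sampled $F_\omega$ reads independent features, once each, through gates $\cos(c_ix_i)I-i\sin(c_ix_i)P_t$. Proposition 3 compiles it to accuracy $\varepsilon/(3\Omega)$. The factors $a_\omega$ are evaluated directly. The total error is at most $\varepsilon$, and the cost is as stated because $\Omega\le e^{2\tau}$.

Proposition 4 now gives the feature map. The Pauli expectation is the amplitude of $U(\mathbf x)^\dagger PU(\mathbf x)$, which has budget at most $4\tau$. ∎

**Corollary 1 (Any graph, any depth).** *For independent features in $[-1,1]$, every ZZ-type kernel with*

$$s\le C\,\frac{\sqrt{\log k}}{L\,\|I+\pi^2Q\|_F}\tag{10}$$

*can be compiled at cost $\operatorname{poly}(k,L,1/\varepsilon)$, with degree depending only on $C$.*

This follows from (4). On graphs of bounded degree, (10) reads $s=O(L^{-1}\sqrt{(\log k)/k})$.

**Corollary 2 (Agreement of predictions).** *Let $\tilde K$ satisfy (9). Draw $n$ training inputs and a test input from $\mu$, independently of one another and of the preprocessing. Allow arbitrary labels $\mathbf y\in[-1,1]^n$. Let $\hat f$ and $\tilde f$ be the kernel ridge predictors for $K$ and $\tilde K$, with ridge parameter $\alpha\in(0,1]$ and with the diagonal of both Gram matrices set to one. Then*

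$$\|\hat f-\tilde f\|_{\rm rms}\le2n^2\varepsilon/\alpha^2.$$

*Proof.* Both Gram matrices are positive semidefinite, since $\|\tilde v\|\le1$. Write $\hat f=\mathbf k^\top(\mathbf K+\alpha I)^{-1}\mathbf y$, where $\mathbf k$ holds the kernel values at the test input. The resolvent identity gives

$$|\hat f-\tilde f|\le\frac{\sqrt n}{\alpha}\|\mathbf k-\tilde{\mathbf k}\|+\frac n{\alpha^2}\|\mathbf K-\tilde{\mathbf K}\|_F.$$

By (9), the two norms have root-mean-square values at most $\sqrt n\,\varepsilon$ and $n\varepsilon$. ∎

**Corollary 3 (Landscape patches).** *Suppose a circuit contains $k$ Pauli rotations and arbitrary fixed gates. Let the rotation angles be independent and lie within $O(\sqrt{(\log k)/k})$ of any given centre. Then any Pauli expectation value can be compiled at cost $\operatorname{poly}(k,1/\varepsilon)$.*

Indeed, absorbing the centre into the $V_t$ leaves $\tau=O(\log k)$. For these circuits, this takes the average-case guarantee of Lerch et al. (2024) from constant to inverse-polynomial error, on a wider patch.

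### B. Correlated features

A distribution satisfies a *Poincaré inequality* with constant $\kappa$ if $\operatorname{Var}_\mu f\le\kappa\,\mathbb E_\mu\|\nabla f\|^2$ for all smooth $f$.

**Theorem 2 (Correlated data).** *Let $\phi$ be of ZZ type, with $\lambda=Ls\|M\|_F$. Let $\mu$ be a centred distribution on $[-1,1]^k$, and let $\kappa\ge1$ be given. A classical feature map satisfying (9) can be compiled at cost $\operatorname{poly}(k,L,1/\varepsilon)$ in either of the following cases.*

*(a) $\mu$ satisfies a Poincaré inequality with constant $\kappa$, and $\kappa\lambda^2\le1/4$.*

*(b) $\mu$ is the image of a standard Gaussian vector under a $\sqrt\kappa$-Lipschitz map, and $\kappa\lambda^2\le(\log k)^{1-\delta}$ for a fixed $\delta\in(0,1)$. The degree of the polynomial then depends on $\delta$.*

Case (b) includes centred Gaussians with covariance at most $\kappa I$, clipped to the cube. The procedure uses only samples and does not need to know the Lipschitz map.

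Without independence, the rest of the circuit can be correlated with the current state, so Proposition 3 does not apply to the data directly. We apply it to the *indices* of the mean derivatives of $F$, which can be sampled independently. The Poincaré inequality then converts accuracy of these derivatives into accuracy of $F$. Appendix A gives the proof.

### C. The boundary of the polynomial regime

**Theorem 3 (Sharpness).** *Let $\mu$ be uniform on $[-1,1]^k$, let $G$ be the path, and let $L=2$. Suppose $s=s(k)\in(0,1]$ satisfies $ks^2/\log k\to\infty$. Let $\mathcal S_k$ be a set of functions such that every ZZ-type kernel with these parameters, one ancilla and unrestricted $V_0,V_1$ lies within $L^2(\mu\times\mu)$ distance $1/k$ of a member of $\mathcal S_k$. Then*

$$\log|\mathcal S_k|\ge k^{\omega(1)}.$$

The proof is in Appendix B. It applies to every format of surrogate, whatever computation is spent in finding it.

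For a fixed encoding, the surrogate of Theorem 1 is determined by discrete labels and measurement outcomes. When $ks^2=O(\log k)$, these occupy polynomially many bits. The two theorems therefore place the threshold for this class at $s=\Theta(\sqrt{(\log k)/k})$.

**Remark 1 (An assumption on the data is necessary).** Appendix B also proves the same lower bound for a strongly correlated distribution whenever $ks/\log k\to\infty$. Corollary 1 is therefore false for arbitrary $\mu$, even far below $s=k^{-1/2}$.

### D. A Gaussian surrogate does not suffice

The range (10) contains non-Gaussian kernels even for the standard ZZ map.

**Proposition 5 (A periodic limit).** *Take the standard two-layer ZZ map on the star with centre $1$, uniform data, and $s=c/k$ for fixed $c>0$, so that $\lambda=O(1)$. Put $\beta=\cos(2\pi^2)\approx0.63$. As $k\to\infty$,*

$$K(\mathbf x,\mathbf x')-\cos^2\!\big(\pi c\beta\,(x_1-x_1')\big)\longrightarrow0\quad\text{in mean square}.$$

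*Proof.* The joint gates have total angle $O(1/k)$ and can be dropped. Put $\chi=D(\mathbf0)|+\rangle^{\otimes k}$. We have $\|\sum_ix_i\Gamma_i|+\rangle^{\otimes k}\|^2=\mathbf x^\top M\mathbf x=O(k)$, so the state after one layer is $\chi+O(k^{-1/2})$. With $\mathbf u=\mathbf x-\mathbf x'$, the overlap is therefore $\langle\chi|e^{i\Delta}|\chi\rangle+o(1)$, where

$$\Delta=s\sum_iu_iX_i-\pi sX_1\sum_{j>1}(u_1+u_j)X_j.$$

On each branch $Z_1=\pm1$, the state $\chi$ is a product state with $\langle X_j\rangle=\beta$ at every leaf. Thus $\|s\sum_{j>1}a_j(X_j-\beta)\chi\|=O(k^{-1/2})$ for bounded $a_j$. Also $s\sum_ju_j\to0$ in mean square. Hence $\|(\Delta+\pi c\beta u_1X_1)\chi\|\to0$ in mean square.

These operators commute, so $e^{i\Delta}$ may be replaced by $e^{-i\pi c\beta u_1X_1}$. Finally, $\langle\chi|X_1|\chi\rangle=\beta^{k-1}\to0$. ∎

For large $c$ this limit oscillates in $x_1$, whereas every Gaussian kernel is unimodal in $x_1$.

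## IV. DISCUSSION

### A. Prediction no longer needs the device

Under the hypotheses of Corollary 1 or Theorem 2, one compilation serves every labelling of the data. By Corollary 2, quantum kernel regression with polynomially many samples and an inverse-polynomial ridge parameter is matched by a polynomial-size classical predictor. Such a kernel therefore cannot learn a target that polynomial-size classical computations fail to predict on average. An advantage that rests on this kind of hardness needs a larger angle budget or data outside our hypotheses.

### B. The remaining quantum work is the compilation

The preprocessing cannot be made classical in general unless PromiseBPP $=$ PromiseBQP. Take one feature and one gate $e^{-ixZ}$. Let $V_0$ run a quantum decision circuit with small error and prepare the data qubit in $|+\rangle$ on acceptance and $|0\rangle$ on rejection. The kernel is then close to $\cos^2(x-x')$ or to $1$, and an accurate surrogate reveals which. In the terminology of Jerbi et al. (2024), the kernels covered here yield shadow models, with a quantum stage that needs no labels.

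### C. The metric measures the cost of the surrogate

In Tekeli's analysis, $M$ gives the shape of the one-layer kernel near zero bandwidth. Proposition 5 shows that no Gaussian shape persists throughout the range (10). The same matrix nevertheless controls that range: for independent features, $Ls\|M\|_F$ bounds the cost of replacing the circuit at every depth, whatever lies between the encoding layers.

## V. LIMITATIONS

**The guarantees are averages over the data.** They say nothing about adversarial inputs. The width of the admissible bandwidth range for general Poincaré distributions also remains undetermined.

**Compilation needs access to the gates.** It runs controlled versions of modified circuits and assumes noiseless operations. We do not build the surrogate from kernel values alone.

**The budget can be pessimistic.** It adds all angles attached to a feature and ignores cancellation. For deep circuits or dense graphs, cross-validation may select a bandwidth above (10).

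**Sharpness concerns the whole class.** The unitaries in Theorem 3 need not have polynomial-size circuits. The theorem is not a hardness result for the standard ZZ map.

**The polynomials are large.** We have not optimised their degrees and make no claim of practical efficiency.

## VI. CONCLUSIONS

For independent bounded features, a Pauli feature map with logarithmic angle budget can be replaced, after one quantum preprocessing stage, by a polynomial-size classical feature map with inverse-polynomial mean-square error. For ZZ layers the condition is $Ls\|I+\pi^2Q\|_F=O(\sqrt{\log k})$, and a version at somewhat smaller bandwidth holds for centred data satisfying a Poincaré inequality. With unrestricted interleaved unitaries, the scale $\sqrt{\log k}$ cannot be improved.

**Data Availability**

No data were generated or analysed.

## APPENDIX A. PROOF OF THEOREM 2

The proof uses three known ideas: Appell expansions (Avram & Taqqu, 1987), iteration of a functional inequality over derivatives (Adamczak & Wolff, 2015), and matrix moment bounds from a Poincaré inequality (Aoun, Banna, & Youssef, 2020). We derive the forms needed. The Poincaré inequality extends to complex vector-valued functions by summing over components.

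**Step 1 (Linear layers).** By Proposition 4, it suffices to compile ZZ-type amplitudes. Expand only the joint gates by (7) and sample the terms, as in Theorem 1. Their total weight is at most $e^{\lambda^2}\le ek$ in both cases. The inserted Pauli strings and $D(\mathbf0)$ commute with the rest of their layer and can be absorbed into the $V_\ell$. It remains to compile

$$F(\mathbf x)=\langle0|V_L\,e^{-i\sigma A(\mathbf x)/L}\cdots V_1\,e^{-i\sigma A(\mathbf x)/L}\,V_0|0\rangle,\tag{A1}$$

where $\sigma^2=\sum_ic_i^2\le\lambda^2$ and $A(\mathbf x)=(Ls/\sigma)\sum_ix_i\Gamma_i$.

Call a linear matrix function $B(\mathbf z)=\sum_iz_iB_i$ *normalised* if $\sum_i\|B_i\|^2\le1$. The function $A$ is normalised. Steps 2–5 assume $\kappa\sigma^2\le1/4$ and prove case (a).

**Step 2 (Derivatives are read-once).** Define a random letter $\xi=(i,P)$ as follows. Choose $i$ with probability $c_i^2/\sigma^2$. Then choose $P=Z_i$ with weight $1$, or $P=-Z_iZ_j$ with weight $\pi$ for each $j\sim i$. For $\mathbf z\in\mathbb R^k$ put $z[\xi]=\sigma z_i/c_i$. Then

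$$\mathbb E\,z[\xi]^2=\|\mathbf z\|^2,\qquad\mathbb E\big[z[\xi]P\big]=A(\mathbf z).$$

For a function $\Phi$ of $d$ independent letters, define the polynomial

$$[\Phi](\mathbf z)=\mathbb E\big[z[\xi_1]\cdots z[\xi_d]\,\Phi(\xi_1,\dots,\xi_d)\big].$$

Its coefficient tensor consists of the inner products of $\Phi$ with an orthonormal family. By Bessel's inequality, that tensor and its symmetrisation have Frobenius norm at most $\|\Phi\|_{L^2}$.

Differentiating (A1) $d$ times in the direction $\mathbf z$ gives

$$\partial_{\mathbf z}^dF(\mathbf y)=(-i\sigma)^d\,\mathbb E_{\boldsymbol\ell}\,[\Phi_{\mathbf y,\boldsymbol\ell}](\mathbf z).\tag{A2}$$

Here $\ell_1\le\dots\le\ell_d$ are $d$ independent uniform layers, sorted. The function $\Phi_{\mathbf y,\boldsymbol\ell}$ is the amplitude at $\mathbf y$ with the Pauli string of $\xi_j$ inserted at layer $\ell_j$. Since $|\Phi_{\mathbf y,\boldsymbol\ell}|\le1$,

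$$\|\nabla^dF(\mathbf y)\|_F\le\sigma^d.\tag{A3}$$

Each $\Phi_{\mathbf y,\boldsymbol\ell}$ reads each letter once, so Proposition 3 applies to it. Let $\bar\Phi_d$ be its mean over $\mathbf y\sim\mu$ and $\boldsymbol\ell$. By sampling $(\mathbf y,\boldsymbol\ell)$ and compressing, we obtain an average $\tilde\Phi_d$ of tensor trains with $\|\bar\Phi_d-\tilde\Phi_d\|_{\rm rms}\le\eta$. Set

$$p(\mathbf z)=\sum_{d=0}^m\frac{(-i\sigma)^d}{d!}[\tilde\Phi_d](\mathbf z),\qquad m=\lceil\log_2(1/\varepsilon)\rceil+2,\qquad\eta=\varepsilon/4.$$

For a single tensor train,

$$[C_d\cdots C_1](\mathbf z)=B_d(\mathbf z)\cdots B_1(\mathbf z),\qquad B_j(\mathbf z)=\mathbb E\big[z[\xi]C_j(\xi)\big].\tag{A4}$$

The coefficient of $z_i$ in $B_j$ has norm at most $c_i/\sigma$, so $B_j$ is normalised. Its dimensions are at most some $r=\operatorname{poly}(1/\varepsilon)$. Thus $p$ can be evaluated in polynomial time.

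**Step 3 (Matching mean derivatives).** Let $(Sf)(\mathbf z)=\mathbb E_{\mathbf y\sim\mu}f(\mathbf z+\mathbf y)$. The operator $I-S$ lowers the degree of a polynomial. On polynomials of degree at most $m$, therefore,

$$S^{-1}=\sum_{j=0}^m(I-S)^j=\sum_{j=0}^m\beta_jS^j,\qquad\sum_j|\beta_j|\le2^{m+1}.$$

Put $h=F-S^{-1}p$. Since $S$ commutes with differentiation, $\mathbb E_\mu\nabla^dh=\nabla^d(SF-p)(\mathbf0)$. For $d\le m$, (A2) bounds the norm of this tensor by $\sigma^d\|\bar\Phi_d-\tilde\Phi_d\|_{L^2}$. Moreover, $\nabla^{m+1}h=\nabla^{m+1}F$.

Applying the Poincaré inequality successively to $h,\nabla h,\dots,\nabla^mh$ gives

$$\mathbb E_\mu|h|^2\le\sum_{d=0}^m\kappa^d\|\mathbb E_\mu\nabla^dh\|_F^2+\kappa^{m+1}\mathbb E_\mu\|\nabla^{m+1}F\|_F^2.$$

Average over the preprocessing and use (A3). This yields $\|h\|_{\rm rms}^2\le\frac43\eta^2+4^{-m-1}\le\varepsilon^2/4$.

**Step 4 (Matrix moments).** Let $\Xi(\mathbf x)=\sum_ix_i\Xi_i$ be Hermitian and normalised. Let $a_d$ be the supremum of the $L^2(\mu)$ norms of the vectors

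$$f_d=\Xi(\mathbf x)R_{d-1}\Xi(\mathbf x)\cdots R_1\Xi(\mathbf x)\,v,$$

over fixed contractions $R_j$ and vectors with $\|v\|\le1$. These numbers are finite because $\mu$ has bounded support. We have $a_0=1$, and $a_1\le\sqrt\kappa$ because $\mu$ is centred.

The derivative $\partial_if_d$ is a sum of $d$ terms, each of $L^2$ norm at most $\|\Xi_i\|a_{d-1}$. Hence

$$\|\nabla f_d\|_{L^2}\le d\,a_{d-1}.\tag{A5}$$

For a unit vector $w$, Cauchy–Schwarz gives

$$|\langle w,\mathbb Ef_d\rangle|=|\mathbb E\langle\Xi w,R_{d-1}f_{d-1}\rangle|\le a_1a_{d-1}.$$

The Poincaré inequality now gives $a_d\le\sqrt\kappa\,(d+1)a_{d-1}$, so $a_d\le(2\sqrt\kappa)^dd!$. Summing the exponential series shows that $\|\mathbb E\,e^{\pm\theta\Xi(\mathbf x)}\|\le2$ for $\theta=1/(4\sqrt\kappa)$.

**Step 5 (Evaluating the inverse).** Let $\mathbf Y$ be a sum of at most $m+1$ independent samples from $\mu$. For $B=B_j$ in (A4), apply Step 4 to the Hermitian matrix $\Xi=\left(\begin{smallmatrix}0&B\\B^\dagger&0\end{smallmatrix}\right)$.

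The Golden–Thompson inequality states that $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for Hermitian $H,H'$. Applying it to one summand at a time, as in Ahlswede and Winter (2002), gives $\mathbb E\operatorname{tr}\cosh(\theta\Xi(\mathbf Y))\le r2^{m+2}$. Therefore

$$\mathbb E\|B(\mathbf Y)\|^{2d}\le(2d)!\,(16\kappa)^d\,r2^{m+2}.$$

By Hölder's inequality, the same bound holds for $\mathbb E|B_d(\mathbf Y)\cdots B_1(\mathbf Y)|^2$. Using $(2d)!\le4^d(d!)^2$ and $\kappa\sigma^2\le1/4$, we obtain

$$(\mathbb E|p(\mathbf Y)|^2)^{1/2}\le4^{m+1}\sqrt{r2^{m+2}}=\operatorname{poly}(1/\varepsilon).$$

This holds for every outcome of Step 2.

Now $S^jp(\mathbf x)=\mathbb E\,p(\mathbf x+\mathbf y_1+\dots+\mathbf y_j)$. Replace each such expectation by an average over fresh samples, stored during preprocessing. Since $\sum_j|\beta_j|=O(1/\varepsilon)$, polynomially many samples approximate $S^{-1}p$ within $\varepsilon/2$. Together with Step 3, this proves case (a).

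**Step 6 (Moments for Lipschitz images).** Let $\mathbf x=\Psi(\mathbf g)$, where $\mathbf g$ is standard Gaussian and $\Psi$ is $\sqrt\kappa$-Lipschitz. The Gaussian Poincaré inequality gives $\mu$ a Poincaré inequality with constant $\kappa$.

We also use the Gaussian covariance identity (Houdré, Pérez-Abreu, & Surgailis, 1998). For Lipschitz functions $u,w$,

$$\operatorname{Cov}(u(\mathbf g),w(\mathbf g))=\int_0^1\mathbb E\langle\nabla u(\mathbf g_t),\nabla w(\mathbf g)\rangle\,dt,\qquad\mathbf g_t=t\mathbf g+\sqrt{1-t^2}\,\mathbf g',$$

where $\mathbf g'$ is an independent copy of $\mathbf g$. Since $\mu$ is centred, it follows that for smooth $f$,

$$\mathbb E[x_if(\mathbf x)]=\sum_j\mathbb E[\Theta_{ij}\,\partial_jf(\mathbf x)].$$

Here $\Theta=\Psi'(\mathbf g_t)\Psi'(\mathbf g)^\top$, with $\Psi'$ the Jacobian and $t$ uniform on $[0,1]$. In particular $\|\Theta\|\le\kappa$.

In the notation of Step 4, write $f_d=\Xi q$ with $q=R_{d-1}f_{d-1}$. Then

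$$\mathbb E\|f_d\|^2=\sum_i\mathbb E\big[x_i\langle q,\Xi_if_d\rangle\big]=\sum_{i,j}\mathbb E\,\Theta_{ij}\big(\langle\partial_jq,\Xi_if_d\rangle+\langle\Xi_iq,\partial_jf_d\rangle\big).$$

Cauchy–Schwarz, normalisation and (A5) give, for $d\ge2$,

$$a_d^2\le\kappa(d-1)\,a_{d-2}\,a_d+\kappa d\,a_{d-1}^2.$$

Put $b_d=(3\kappa)^{d/2}\sqrt{d!}$. If $a_j\le b_j$ for $j<d$, then $a_d^2\le(a_db_d+b_d^2)/3$, which forces $a_d\le b_d$. The cases $d=0,1$ hold by Step 4, so $a_d\le b_d$ for all $d$.

Take $\Xi=A$. By (A2) at $\mathbf y=\mathbf0$, the degree-$d$ Taylor term $F_d$ of (A1) satisfies

$$\|F_d\|_{L^2}\le\frac{\sigma^da_d}{d!}\le\frac{(3\kappa\sigma^2)^{d/2}}{\sqrt{d!}}.\tag{A6}$$

**Step 7 (Extrapolation in the bandwidth).** We may assume $t_*:=1/(2\sigma\sqrt\kappa)<1$, since otherwise Steps 2–5 apply. Let $t_j=jt_*/n$ for $0\le j\le n$. Let $w_j$ be the Lagrange weights that evaluate a polynomial of degree at most $n$ at $1$ from its values at these nodes. Then

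$$\sum_j|w_j|\le\sum_j\frac{(n/t_*)^n}{j!\,(n-j)!}\le(2e/t_*)^n.$$

The sum $\sum_jw_jt_j^d$ equals $1$ for $d\le n$ and has modulus at most $(2e)^n$ for $d>n$. By (A6) and $d!\ge(d/e)^d$,

$$\Big\|F(\mathbf x)-\sum_jw_jF(t_j\mathbf x)\Big\|_{L^2}\le2\sum_{d>n}\Big(\frac{12e^3\kappa\sigma^2}{d}\Big)^{d/2}.\tag{A7}$$

Put $\Lambda=3+\log(k/\varepsilon)$ and $n=\lceil C_\delta\Lambda/\log\Lambda\rceil$. Since $\kappa\sigma^2\le\Lambda^{1-\delta}$, a sufficiently large $C_\delta\ge4/\delta$ makes the fraction in (A7) at most $\Lambda^{-\delta/2}/4$. The right side is then at most $\Lambda^{-\delta n/4}\le e^{-\Lambda}\le\varepsilon/2$.

The total weight is at most $(4e\sqrt\Lambda)^n=e^{O(C_\delta\Lambda)}$, which is polynomial in $k/\varepsilon$. Each $F(t_j\mathbf x)$ has the form (A1) with $\sigma$ replaced by $t_j\sigma$, and $\kappa(t_j\sigma)^2\le1/4$. Steps 2–5 compile it to accuracy $\varepsilon/(2\sum_j|w_j|)$ at polynomial cost. This proves case (b). ∎

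## APPENDIX B. PROOF OF THEOREM 3

**Step 1 (Logical qubits).** Let $b=\lceil C/s^2\rceil+2$, with $C$ a large absolute constant. Choose $n+1$ intervals $B_0,\dots,B_n$ of $b$ qubits on the path. Give each interval its own guard qubit on either side, with all intervals and guards disjoint. By hypothesis, we can arrange that $n\le\log^2k$ and $n/\log k\to\infty$.

Keep all path qubits outside the intervals in $|0\rangle$. Restrict each interval to the span of $|0\cdots0\rangle$ and $|1\cdots1\rangle$, a logical qubit with Pauli operators $\bar X_j,\bar Y_j,\bar Z_j$. On this subspace, up to a global phase,

$$D(s\mathbf x)=\exp\Big(-i\sum_{j=0}^n\vartheta_j\bar Z_j\Big).$$

Here $\vartheta_j$ is $s\sum_{i\in B_j}x_i$ plus the two pair phases linking $B_j$ to its guards. The $\vartheta_j$ are independent and identically distributed. The $b-2$ interior features enter only linearly, so

$$|\mathbb E\,e^{4i\vartheta_j}|\le\Big|\frac{\sin4s}{4s}\Big|^{b-2}\le\frac12.\tag{B1}$$

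Choose $\gamma$ so that $r_j=\cos(2\vartheta_j-\gamma)$ has mean zero. By (B1), $\nu:=\mathbb E\,r_j^2\ge1/4$. The operator $R_j=\cos\gamma\,\bar X_j+\sin\gamma\,\bar Y_j$ has expectation $r_j$ in the logical state $e^{-i\vartheta_j\bar Z_j}|+\rangle$.

**Step 2 (Many bounded observables).** Put $d=\lfloor\frac14\log_2k\rfloor$ and $m=\binom nd$. For signs $\zeta_S$ indexed by the $d$-element subsets of $\{1,\dots,n\}$, define

$$g=\sum_S\hat g_S\prod_{j\in S}R_j,\qquad\hat g_S=\frac{\zeta_S}{2\sqrt{nm}}.$$

The $R_j$ commute and have eigenvalues $\pm1$. For random signs, Hoeffding's inequality and a union bound over the $2^n$ joint eigenvalues give $\Pr(\|g\|>1)\le2^{n+1}e^{-2n}\le1/2$. Hence at least $2^{m-1}$ sign patterns have $\|g\|\le1$. We use only these.

**Step 3 (The circuit).** Let $O=X_{\rm anc}\otimes(g+R_0)/2$, so that $\|O\|\le1$. Let $V_0$ prepare the state $\psi$ with all logical qubits in $|+\rangle$ and the ancilla in $|0\rangle$. On the logical subspace put $V_1=(\prod_j\bar X_j)e^{i\eta O}$, where $0<\eta\le1$, and take $V_2=I$.

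Conjugation by $\prod_j\bar X_j$ reverses the logical phases. Up to a global phase and a fixed unitary, therefore, $\phi(\mathbf x)=e^{i\eta O_{\mathbf x}}\psi$. The subscript denotes conjugation: $O_{\mathbf x}=D(s\mathbf x)^\dagger O\,D(s\mathbf x)$.

Write $\langle\cdot\rangle$ for expectation in $\psi$. The ancilla forces $\langle O_{\mathbf x}\rangle=0$, so

$$K=1-\eta^2\big(\langle O_{\mathbf x}^2\rangle+\langle O_{\mathbf x'}^2\rangle\big)+2\eta^2\operatorname{Re}\langle O_{\mathbf x}O_{\mathbf x'}\rangle+\mathcal O(\eta^3),\tag{B2}$$

with an absolute constant in the remainder. Put $r_S=\prod_{j\in S}r_j$ and $f=\sum_S\hat g_Sr_S$. Then

$$4\langle O_{\mathbf x}O_{\mathbf x'}\rangle=f(\mathbf x)r_0(\mathbf x')+r_0(\mathbf x)f(\mathbf x')+\langle g_{\mathbf x}g_{\mathbf x'}\rangle+\langle R_{0,\mathbf x}R_{0,\mathbf x'}\rangle.\tag{B3}$$

**Step 4 (Recovering the signs).** The functions $e_S=\nu^{-(d+1)/2}r_S(\mathbf x)r_0(\mathbf x')$ are orthonormal in $L^2(\mu\times\mu)$.

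Apart from $f(\mathbf x)r_0(\mathbf x')$ and the remainder, every term in (B2) and (B3) is independent of $\vartheta_0(\mathbf x')$ or of all the $\vartheta_j(\mathbf x)$ with $j\ge1$. Each such term is orthogonal to every $e_S$. By Bessel's inequality, the vector of inner products of $K$ with the $e_S$ is

$$\tfrac12\eta^2\nu^{(d+1)/2}\,\hat g+\mathcal O(\eta^3)$$

in Euclidean norm.

If two sign patterns differ in at least $m/4$ places, then $\|\hat g-\hat g'\|\ge1/(2\sqrt n)$. Their kernels are therefore at distance at least $\eta^22^{-d-3}n^{-1/2}-C'\eta^3$, for an absolute constant $C'\ge1$.

Choose $\eta=2^{-d-4}/(C'\sqrt n)$. The distance is then at least a constant multiple of $8^{-d}n^{-3/2}$. Since $8^{-d}n^{-3/2}\ge k^{-3/4}/\log^3k$, it exceeds $2/k$ for large $k$.

**Step 5 (Counting).** The patterns whose kernels lie within $1/k$ of one member of $\mathcal S_k$ are contained in a Hamming ball of radius $m/4$. Such a ball has at most $2^{0.82m}$ points. Hence

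$$\log_2|\mathcal S_k|\ge0.18\,m-1,\qquad m\ge(n/d)^d=k^{\omega(1)}.\qquad∎$$

**Step 6 (Remark 1).** Let the interior features of each interval share a single uniform value on $[-1,1]$, independently across intervals. Set all other features to zero. Then

$$|\mathbb E\,e^{4i\vartheta_j}|=\frac{|\sin(4s(b-2))|}{4s(b-2)}\le\frac12$$

already for $b=\lceil1/s\rceil+2$. The construction fits whenever $ks/\log k\to\infty$, and Steps 2–5 are unchanged.
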